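\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{\Large\textbf{On the number of cylinders of random square-tiled surfaces in quadratic strata of large genus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
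We study the number $K$ of horizontal cylinders of a random square-tiled surface in the non-hyperelliptic component of a stratum of quadratic differentials of large dimension $d$. The orders of the zeros are arbitrary, and there are at most $d^{o(1)}$ simple poles. We prove that $K$ is within total variation distance $d^{-1+o(1)}$ of half the number of cycles of a commutator $[\sigma,\tau]$, where $\sigma$ is uniform in $\mathfrak S_{2d}$ and $\tau$ is a product of $d$ disjoint transpositions. More precisely, we establish the mod-Poisson convergence conjectured by Delecroix, Goujard, Zograf and Zorich, and show that it holds in the whole complex plane. They had proved it for the principal stratum, in the disc of radius $8/7$. We also show that the relative areas of the cylinders converge to the Poisson--Dirichlet law of parameter $1/2$.
\end{abstract}

\section{Random square-tiled surfaces}\label{sec:sts}

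\subsection{General introduction}

Write $\mathscr C(\pi)$ for the number of cycles of a permutation $\pi$. Dubach \cite{Du} computed the law of $\mathscr C([\sigma,\tau])$ for a uniform $\sigma$ and several fixed $\tau$. One of his formulas provides the reference distribution of this paper.

\begin{theorem}[Many transpositions, \cite{Du}]\label{thm:dubach}
Let $\tau\in\mathfrak S_{2d}$ be a product of $d$ disjoint transpositions, let $\sigma\in\mathfrak S_{2d}$ be uniform, and put $K_d^*=\frac12\mathscr C([\sigma,\tau])$. Then
\begin{equation}
\E\big(t^{K_d^*}\big)=\prod_{j=1}^d\frac{t+2j-2}{2j-1}.
\end{equation}
\end{theorem}

This is also the law of the number of cycles under the Ewens measure of parameter $1/2$. By Stirling's formula, locally uniformly in $t\in\mathbb C$,
\begin{equation}\label{eq:ewens}
\E\big(t^{K_d^*}\big)=d^{\frac{t-1}2}\left(\frac{\sqrt\pi}{\Gamma(t/2)}+O(1/d)\right).
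\end{equation}
An estimate of this form, with an error tending to zero, is called mod-Poisson convergence with parameter $\frac12\log d$ and limiting function $\sqrt\pi/\Gamma(t/2)$.

Commutators have a geometric meaning. Glue the right side of the $i$-th unit square to the square $\tau(i)$, and its top side to the square $\sigma(i)$. On the resulting \emph{translation surface}, the rows of squares are the cycles of $\tau$, and the vertices correspond to the cycles of $[\sigma,\tau]$. Thus \cite{Du} fixes the rows and studies the vertices. In the geometry of moduli spaces one meets the converse problem: the singular vertices are prescribed, and one asks about the rows, grouped into maximal horizontal cylinders.

We consider this problem when half-turns are allowed. A \emph{square-tiled surface} is a closed connected surface made of unit squares, whose sides are glued by translations or half-turns. Suppose that it is not a translation surface, and that its cone angles other than $2\pi$ are $\nu_1\pi,\dots,\nu_n\pi$. It is then an integer point of the stratum $\cQ(\nu_1-2,\dots,\nu_n-2)$ of quadratic differentials. If $g$ is the genus, this stratum has complex dimension
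\[
d=2g-2+n=\tfrac12(\nu_1+\dots+\nu_n).
\]
The singularities with $\nu_v=1$ are the \emph{poles}, and $p$ denotes their number. All others have $\nu_v\ge3$. For $g\ge5$, a stratum has exactly one non-hyperelliptic connected component, and at most one hyperelliptic one \cite{La}. Following \cite{DGZZ}, a \emph{random square-tiled surface} is defined by choosing uniformly a surface with at most $N$ squares in the non-hyperelliptic component, and letting $N\to\infty$. We write $K$ for its number of maximal horizontal cylinders.

For the principal stratum $\cQ(1^{4g-4})$, Delecroix, Goujard, Zograf and Zorich proved that $K$ has the mod-Poisson limit \eqref{eq:ewens} in the disc $|t|<8/7$ \cite[Theorem 1.12]{DGZZ}. Their proof relies on Aggarwal's asymptotics for $\psi$-class intersection numbers \cite{Ag}, which count trivalent ribbon graphs. They expected a larger domain of convergence. They also conjectured that the convergence holds, in some disc, uniformly over the non-hyperelliptic components of all strata of holomorphic quadratic differentials \cite[Conjecture 2]{DGZZ}; see also \cite{DGY}. We prove both statements. There is a parallel conjecture for translation surfaces, which we do not discuss; see \cite{DGZZ,Ya}.

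The remainder of this section contains the results and the reduction to ribbon graphs. The estimates are carried out in Section \ref{sec:rg}.

\subsection{Results}

All statements concern the limit $d\to\infty$. Under our assumptions on $p$, this is the same as $g\to\infty$.

\begin{theorem}\label{thm:main}
For all $R\ge1$ and $\delta>0$ there is $\eta>0$ such that
\begin{equation}
\E\big(t^{K}\big)=d^{\frac{t-1}2}\left(\frac{\sqrt\pi}{\Gamma(t/2)}+O\big(d^{-1+\delta}\big)\right),
\end{equation}
uniformly over complex $|t|\le R$ and over all strata with at most $d^\eta$ poles.
\end{theorem}

In particular, the theorem covers all strata of holomorphic quadratic differentials. We do not claim the error term with $\delta=0$. The estimate is precise enough to compare $K$ with $K_d^*$ value by value, including in the large deviation range.

\begin{corollary}\label{cor:local}
For all $C,\delta>0$ there is $\eta>0$ such that, uniformly over strata with at most $d^\eta$ poles,
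\[
d_{TV}(K,K_d^*)=O\big(d^{-1+\delta}\big),\qquad
\frac{\PP(K=k)}{\PP(K_d^*=k)}=1+O\big(d^{-1+\delta}\big)\quad(1\le k\le C\log d).
\]
\end{corollary}

In the principal stratum, $d=6g-6$ and $K$ is distributed as the number of components of a random multicurve on a closed surface of genus $g$ \cite[Theorem 1.7]{DGZZ}. Theorem \ref{thm:main} and Corollary \ref{cor:local} therefore apply to this number as well. The proof also describes the cylinders themselves.

\begin{theorem}\label{thm:shape}
Along any sequence of strata with $d\to\infty$ and $p\le d^{o(1)}$:
\begin{enumerate}
\item the relative areas of the cylinders, in decreasing order, converge in law to the Poisson--Dirichlet distribution of parameter $1/2$;
\item for each fixed $J\ge1$, the probability that all cylinders have height at most $J$ tends to $\sqrt{J/(J+1)}$;
\item with probability tending to $1$, the union of the horizontal saddle connections is connected.
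\end{enumerate}
\end{theorem}

For the principal stratum, the first item is due to Delecroix and Liu \cite{DL}, in the language of multicurves, and the other two are in \cite{DGZZ}.

The parameter $1/2$ has a simple explanation. A cylinder joins two faces of equal perimeter $w$ in a ribbon graph. If faces of perimeter $w$ occur at rate $1/w$, then pairs of them occur at rate $1/(2w^2)$. Each pair can be joined with $w$ twists, which gives the rate $1/(2w)$. The difficulty is that equality of perimeters is a very unlikely event, so a very accurate description of the faces is needed.

Proposition \ref{prop:long} provides this description. Given the short faces, the long faces are distributed like the long cycles of a uniform permutation, with a stretched exponential error. This plays the part that the decorrelation of high powers plays in \cite{Du}. The short faces are then treated by inclusion--exclusion, and surfaces with many cylinders by an exploration argument. No intersection numbers are used.

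Several tools come from earlier work. Gamburd \cite{Ga} applied the character bound of Fomin and Lulov \cite{FL} to random gluings without edge lengths; see also \cite{CP}. Characters of permutations close to an involution appear in the enumeration of pillowcase covers \cite{EO}. Our exploration is of the same kind as the peeling in \cite{BCP}.

\subsection{First elementary facts}

We recall the standard decomposition into cylinders (see \cite{DGZZ,DGY}). Fix $\gamma\in\mathfrak S_{2d}$ with cycle lengths $\nu_1,\dots,\nu_n$. Its cycles are called \emph{vertices}, and the points of $\{1,\dots,2d\}$ are \emph{half-edges}. A \emph{ribbon graph}, possibly disconnected, is an involution $\iota\in\mathfrak S_{2d}$ without fixed points. Its edges are the cycles of $\iota$ and its \emph{faces} are the cycles of $\gamma\iota$. The number of faces is even, because $d-n$ is even.

The \emph{degree} of a face $f$ is its number of half-edges. Given edge lengths $\ell\in\R^d$, each half-edge receives the length of its edge, and the \emph{perimeter} $w_f$ is the sum of these lengths over $f$.

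A \emph{diagram} $D=(\iota,P)$ is a ribbon graph together with a partition $P$ of its faces into pairs. Joining the two faces of each pair by a cylinder produces a closed oriented surface. A family of disjoint pairs of faces is \emph{open} if no nonempty subfamily consists of exactly the faces of a union of components of the graph.

\begin{fact}\label{fact:rank}
For an open family, the linear forms $w_f-w_{f'}$ attached to its pairs $\{f,f'\}$ are independent. For a diagram whose surface is connected, they are dependent if and only if the faces can be colored black and white so that the colors differ across every edge and in every pair.
\end{fact}

\begin{proof}
A linear relation is a function on faces that vanishes outside the family and takes opposite values across each edge and in each pair. Its support is a union of pairs and also a union of components. In the connected case, its sign is the required coloring, and conversely.
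\end{proof}

Such a coloring is a coherent choice of top and bottom for the cylinders, so it exists exactly for translation surfaces. Call $D$ \emph{proper} if its surface is connected and the forms are independent. If $D$ is proper and has $k$ pairs, the equations $w_f=w_{f'}$ define a space $V_D\subset\R^d$ of dimension $d-k$. We give it the Lebesgue measure for which $V_D\cap\Z^d$ has covolume one. Let $V_D^+$ be the cone of its vectors with positive entries, and let $w_1,\dots,w_k$ be the common perimeters of the pairs.

\emph{Mark} a square-tiled surface by labelling its singularities and choosing one of the $\nu_v$ horizontal directions at each of them. A marked surface of the stratum is the same thing as a proper diagram, a vector $\ell\in V_D^+\cap\Z^d$, and for each cylinder a height $h_i\ge1$ and a twist in $\Z/w_i\Z$. Counting marked surfaces amounts to weighting surfaces by $1/|\mathrm{Aut}|$, which does not affect the limit law in a component.

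Let $\mu$ be the measure on triples $(D,\ell,h)$, with $D$ proper and $\ell\in V_D^+$, whose density is $\prod_iw_ie^{-h_iw_i}/(2d-1)!!$. The mass it gives to diagrams with $k$ pairs is
\begin{equation}\label{eq:Zk}
Z_k=\frac1{(2d-1)!!}\sum_{D}\int_{V_D^+}\prod_{i=1}^k\rho(w_i)\,d\ell,\qquad \rho(x)=\frac{x}{e^x-1}.
\end{equation}
We put $Z(t)=\sum_kZ_kt^k$.

\begin{fact}\label{fact:count}
The number of marked surfaces in the stratum with $k$ cylinders and at most $N$ squares is $\frac{(2d-1)!!}{d!}Z_kN^d+o(N^d)$. As $N\to\infty$, the joint law of the diagram, the heights and the relative areas of a uniform marked surface tends to their law under $\mu/Z(1)$.
\end{fact}

\begin{proof}
For fixed $D$ and $h$, the count divided by $N^d$ is a Riemann sum for the measure $\prod w_i\,d\ell$ on $\{\sum h_iw_i\le1\}$. This measure is homogeneous of degree $d$. Replacing the cutoff by $e^{-\sum h_iw_i}$ therefore multiplies the mass of every dilation-invariant set by $d!$.

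It remains to justify the sum over $h$. Bound $\one_{\mathrm{area}\le N}$ by $e^{1-\mathrm{area}/N}$. The number of surfaces with $h_i>J$ is then at most $eN^d$ times a Riemann sum for $\int e^{-Jw_i}\prod_j\rho(w_j)\,d\ell$, and this integral tends to $0$ as $J\to\infty$.
\end{proof}

Normalize the Masur--Veech volume as $2d$ times the coefficient of $N^d$ in the number of surfaces with labelled singularities and at most $2N$ squares. Fact \ref{fact:count} gives
\begin{equation}\label{eq:vol}
\mathrm{Vol}=\frac{2d}{\nu_1\cdots\nu_n}\binom{2d}{d}Z(1).
\end{equation}
The volumes of the hyperelliptic components are known explicitly, and are at most $C^d/d!$ for an absolute constant $C$ \cite{AEZ,Go}. For bounded $t$, such a component thus contributes at most $e^{O(d)}/d!$ to $Z(t)$. This is smaller than all the error terms below, so from now on we work with the whole stratum.

\section{Random ribbon graphs}\label{sec:rg}

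Fix $R\ge1$ and a sufficiently small $\eta>0$. We assume that $p\le d^\eta$, that $|t|\le R$ and that $d$ is large. We set $\theta=t/2$ and
\[
k_0=\lceil d^{2\eta}\rceil,\quad m_0=k_0^2,\quad W=k_0^5,\quad \eps=e^{-\log^2d},\quad q=e^{-\eps},\quad M=\lceil W/\eps\rceil .
\]
Implied constants may depend on $R$ and $\eta$, but in a bound $k_0^C$ the exponent depends only on $R$. We write $O(d^{-\infty})$ for a quantity that is $O(d^{-C})$ for every $C$.

Let $\iota$ be uniform. Except in Section \ref{sec:tail}, the edge lengths are independent geometric variables, with $\PP(\ell_e=j)=(1-q)q^{j-1}$ for $j\ge1$. Put
\[
\Sigma=\sum_e\ell_e,\qquad Y=\frac1d\sum_e\big((1-q)\ell_e-1\big).
\]
A face is \emph{short} if $w_f<M$, and \emph{long} otherwise.

An event is \emph{negligible} if its probability is $O(e^{-ck_0^2})$ for some $c>0$. For instance, $\{|Y|>k_0/\sqrt d\}$ is negligible by Bernstein's inequality. The sums over $O(k_0)$ pairs of faces considered below are bounded by $(d\Sigma/\eps)^{O(k_0)}$, whose $L^2$ norm is $\exp O(k_0\log^2d)$. By Cauchy--Schwarz, a negligible event contributes $O(d^{-\infty})$ to their expectations. We use this without further comment.

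The following lemma links this model to square-tiled surfaces.

\begin{lemma}\label{lem:corresp}
Let
\begin{equation}\label{eq:Ztilde}
\widetilde Z_k=\E\sum_P\prod_{\{f,f'\}\in P}\frac{w_f}{1-q^{w_f}}\one_{w_f=w_{f'}},
\end{equation}
where $P$ has $k$ pairs and $(\iota,P)$ is proper. Then $\widetilde Z_k=(1+O(\eps d^3))Z_k$ for all $k$. Moreover, the probability measure on pairs $(D,\eps\ell)$ given by the terms of $\sum_k\widetilde Z_k$ can be coupled with $\mu/Z(1)$ so that, with probability $1-O(\eps d^3)$, the diagrams agree and the lengths differ by $O(\eps d^3)$ in total.
\end{lemma}

\begin{proof}
Since $\sum_iw_i=\Sigma$, the contribution of $D$ to $(2d-1)!!\,\widetilde Z_k$ is
\[
\Big(\frac{e^\eps-1}{\eps}\Big)^d\ \eps^{d-k}\sum_{\ell\in V_D^+\cap\Z^d}\ \prod_i\rho(\eps w_i).
\]
We compare this Riemann sum with the integral in \eqref{eq:Zk}, assuming $V_D^+\ne\emptyset$.

Form a directed graph on the faces, with one arrow for each half-edge $x$. It goes from the face of $x$ to the face paired with that of $\iota x$. A vector $\ell\in V_D$ defines a circulation on this graph. Conversely, a circulation $c$ gives the vector of $V_D$ with entries $c_x+c_{\iota x}$. Decomposing circulations into cycles shows that $V_D$ is spanned by vectors with entries in $\{0,\pm1,\pm2\}$. It also shows that a vector of $V_D^+$ is a positive combination of vectors of $V_D$ with entries in $\{0,1,2\}$. Hence the lattice $V_D\cap\Z^d$ has a fundamental domain $\Omega\subset[-d,d]^d$, and it contains a vector $v$ with all entries in $[d,2d^2]$.

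As $\ell$ ranges over $V_D^+\cap\Z^d$, the cells $\ell+v+\Omega$ are disjoint subsets of $V_D^+$, and the cells $\ell-v+\Omega$ cover $V_D^+$. Their points are within $\ell^1$-distance $3d^3$ of $\ell$. As $|(\log\rho)'|\le1$, the sum and the integral differ by a factor $e^{O(\eps d^3)}$. For the coupling, spread the mass at $\eps\ell$ uniformly over $\eps(\ell+v+\Omega)$. The resulting density is at most $e^{O(\eps d^3)}$ times the continuous one.
\end{proof}

We shall also reveal $\iota$ one edge at a time. At each step we select a \emph{free}, that is unmatched, half-edge $x$ by a rule depending on the past. We then reveal its partner $y$, which is uniform among the other free half-edges.

The known part of $\gamma\iota$ splits the half-edges into cycles, which are the completed faces, and paths, which we call \emph{arcs}. Each arc ends at a free half-edge $z$, and we denote it by $\alpha_z$. It starts at $\gamma(z')$ for some free $z'$, and we put $\varphi(z')=z$. The cycles of the permutation $\varphi$ are called \emph{holes}. Initially $\varphi=\gamma$. Matching $x$ with $y$ has the following effect:
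\begin{equation}\label{eq:concat}
\alpha_{\varphi(y)}\text{ is attached after }\alpha_x,\qquad \alpha_{\varphi(x)}\text{ is attached after }\alpha_y .
\end{equation}
If $x$ and $y$ lie in different holes, of sizes $a$ and $b$, these merge into a hole of size $a+b-2$. If $y=\varphi^j(x)$ in a hole of size $a$, with $0<j<a$, this hole splits into holes of sizes $j-1$ and $a-j-1$. A hole of size $0$ stands for a completed face. We call the step \emph{rare} if $y=\varphi^j(x)$ for some $j$ with $|j|\le3$.

\begin{lemma}\label{lem:rare}
Let $U$ be the number of rare steps. Then $\PP(U\ge u)\le(C\log d/u)^u$ for integers $u\ge1$, and the number of faces is at most $(p+3U)/2$. After $u$ rare steps, at most $2p+6u$ half-edges lie in holes of size $1$ or $2$. In particular, it is negligible to have more than $m_0$ faces.
\end{lemma}

\begin{proof}
With $r$ free half-edges, a step is rare with conditional probability at most $6/(r-1)$. These bounds sum to $O(\log d)$, which gives the tail estimate.

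Let $\Phi$ be the number of completed faces plus half the number of holes of size $1$ or $2$. Initially $\Phi=p/2$. A merger does not increase $\Phi$: it creates a face only from two holes of size $1$, and it creates a hole of size at most $2$ only by destroying one. A split that is not rare leaves $\Phi$ unchanged. A rare split increases $\Phi$ by at most $3/2$, because it creates two faces only by destroying a hole of size $2$.
\end{proof}

\subsection{Long faces}

For a list $w$ of positive integers, let $|w|$ be its sum, and let $z_w$ be the order of the centralizer of a permutation of cycle type $w$.

Let $\cS$ consist of three pieces of data: the metric graph formed by the components having only short faces, the multiset of perimeters of the other short faces, and $\Sigma$. It determines the total perimeter $T$ of the long faces. We call $\cS$ \emph{typical} if there are at most $m_0$ short faces and $|Y|\le k_0/\sqrt d$. The opposite event is negligible.

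Let $\cL$ be the multiset of long perimeters. Given a typical $\cS$, let $\cL'$ be a random partition $w$ of $T$, chosen with probability proportional to $1/z_w$ subject to three conditions: all parts are at least $M$, there are at most $m_0$ parts, and the number of parts has the parity of the number of short faces. For other $\cS$, put $\cL'=\cL$.

\begin{proposition}\label{prop:long}
There is a coupling in which $(\cS,\cL)=(\cS,\cL')$ outside a negligible event. Outside a negligible event, there are long faces and they all belong to the same component.
\end{proposition}

We first express the number of graphs with given perimeters by characters. Let $B$ be a set of vertices, with list of degrees $\nu_B$ of sum $2d_B$, and let $w$ be a list with $|w|=2s$. Let $\cN_B(w)$ count the ribbon graphs on $B$ with positive integer lengths, whose faces are numbered, have perimeters $w$, and are each rooted at a unit segment of their boundary. In this count we allow \emph{circles}, that is, components without vertices, which have two faces of equal perimeter. The count is zero unless $d_B$ and $s$ are integers and $s'=s-d_B\ge0$.

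Subdivide the edges into unit segments by bivalent vertices. The roots identify the face permutation with a fixed element of $\mathfrak S_{2s}$ of type $w$. A graph is then a factorization of this element into permutations of types $(\nu_B,2^{s'})$ and $(2^s)$, together with one of the $z_{\nu_B}$ ways to label the original half-edges. Here we use that no $\nu_v$ equals $2$. Writing $H_\la$ for the product of the hook lengths of $\la$, Frobenius' formula gives
\begin{equation}\label{eq:frob}
\cN_B(w)=\sum_{\la\vdash2s}\chi_\la(w)\,c_B(\la),\qquad
c_B(\la)=H_\la\,\frac{\chi_\la(2^s)}{2^ss!}\,\frac{\chi_\la(\nu_B,2^{s'})}{2^{s'}s'!}.
\end{equation}
Comparing with the number of all pairs of permutations of these two types, we also get
\begin{equation}\label{eq:crude}
\cN_B(w)\le z_w\frac{(2s)!}{2^ss!\,2^{s'}s'!}\le z_w\prod_{v\in B}|w|^{\nu_v/2}.
\end{equation}

\begin{lemma}\label{lem:char}
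Suppose that $\la\vdash2s$ has $r$ diagonal boxes, and that its first row and first column have length at most $L$. Then
\[
|c_B(\la)|\le(2s)^{r^2/2}\prod_{v\in B}\Big(2s\,L^{(\nu_v/2-1)_+}\Big).
\]
\end{lemma}

\begin{proof}
The bound of Fomin and Lulov \cite{FL} states that $|\chi_\la(2^s)|\le2^ss!\,H_\la^{-1/2}$ for every $\la\vdash2s$. Apply it twice, after using the Murnaghan--Nakayama rule to remove rim hooks of sizes $\nu_v$, $v\in B$, in a fixed order. This gives
\[
|c_B(\la)|\le\sum\big(H_\la/H_{\bar\la}\big)^{1/2},
\]
where the sum is over all sequences of removals, and $\bar\la$ is the final shape.

Let $(a_1,\dots,a_r\,|\,b_1,\dots,b_r)$ be the Frobenius coordinates of $\la$, and put $\Pi_\la=\prod_ia_i!\,b_i!$. The classical identity
\[
\frac{\Pi_\la}{H_\la}=\frac{\prod_{i<j}(a_i-a_j)(b_i-b_j)}{\prod_{i,j}(a_i+b_j+1)}
\]
shows that $\Pi_\la\le H_\la\le|\la|^{r^2}\Pi_\la$. We may therefore replace $H$ by $\Pi$ in the sum, at the cost of a factor $(2s)^{r^2/2}$.

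Removing a rim hook of size $\nu$ either lowers one coordinate by $\nu$, or deletes two coordinates $a_i,b_j$ with $a_i+b_j+1=\nu$. Each coordinate takes part in at most one such removal. In the first case $\Pi$ is divided by at most $a_i^\nu$ or $b_j^\nu$. In the second it is divided by $a_i!\,b_j!$, which is at most $\max(a_i,b_j)^\nu$ when $\nu\ge3$. So for $\nu\ge3$ the square roots of these ratios sum to at most
\[
\sum_i\big(a_i^{\nu/2}+b_i^{\nu/2}\big)\le2s\,L^{\nu/2-1}.
\]
For $\nu=1$ they sum to at most $1+\sum_i(a_i+b_i)\le2s$. The same bounds hold for each intermediate shape, and we multiply them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:long}]
In this proof $N=2\Sigma$ is the total perimeter. For typical $\cS$ it lies between $d/\eps$ and $4d/\eps$. Fix such a value, and put $x_v=(N-M)^{(\nu_v/2-1)_+}$. We write $\lesssim$ for an inequality up to a factor $N^{O(m_0^2)}=e^{o(W)}$.

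Each metric graph with total perimeter $N$ has the same probability
\[
\pi_N=\frac{(e^\eps-1)^de^{-\eps N/2}}{(2d-1)!!}=O(N^{-d}),
\]
where we used $u^de^{-u/2}\le(2d/e)^d$ and Stirling's formula. Also $\sum_v(\nu_v/2-1)_+=d-n+p/2\ge d/4$. It follows that
\begin{equation}\label{eq:gain}
\pi_N\prod_{v=1}^n(Nx_v)=O\big(N^{p/2}(1-M/N)^{d/4}\big)\lesssim e^{-W/16}.
\end{equation}
By \eqref{eq:crude}, a list $u$ with $O(m_0)$ entries and $|u|\le N-M$ satisfies
\begin{equation}\label{eq:piece}
\cN_B(u)\lesssim\prod_{v\in B}|u|x_v .
\end{equation}

Suppose that there are at most $m_0$ faces and that two components contain long faces. The graph is then a disjoint union of two graphs, each of total perimeter at most $N-M$. Apply \eqref{eq:piece} to both. Summing over the division of the vertices gives $\prod_v(Nx_v)$, and there are $N^{O(m_0)}$ choices for the perimeters. By \eqref{eq:gain}, this event is negligible, even after summing over $N$. A typical $\cS$ has $T>0$, so the second assertion is proved.

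Now let $u$ be a list of at most $m_0$ short perimeters. Let $w,w'$ be two lists of at most $m_0$ long perimeters, with the same sum $T\ge M$ and numbers of entries of the same parity. Assume $|u|+T\le N$. We claim that
\begin{equation}\label{eq:merge}
|\cN_B(u,w)-\cN_B(u,w')|\lesssim\prod_{v\in B}(|u|+T)x_v .
\end{equation}
If $\la_1>|\la|-M$, the Jacobi--Trudi formula writes $\chi_\la$ as a combination of permutation characters of Young subgroups with a block of size greater than $|\la|-M$. These characters only depend on the cycles shorter than $M$, so $\chi_\la(u,w)=\chi_\la(u,w')$. The same holds for the transposed shapes, since the two cycle types have the same sign.

All these terms cancel in the difference of the two sums \eqref{eq:frob}. The remaining shapes have first row and column at most $N-M$. By the Murnaghan--Nakayama rule, those that contribute have at most $2m_0$ diagonal boxes, and their character values are at most $N^{2m_0}$ in absolute value. There are $N^{O(m_0)}$ such shapes, so Lemma \ref{lem:char} proves \eqref{eq:merge}.

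Let $\cN_B^*(u,w)$ count only the graphs without circles in which every component has a long face. By inclusion--exclusion over the components with only short faces,
\[
\cN^*_B(u,w)=\sum_{B'\subset B}\sum_I\cN^\pm_{B'}(u_I)\,\cN_{B\setminus B'}(u_{I^c},w)-\cN^\circ_B(u,w).
\]
Here $I$ ranges over sets of indices of $u$, and $\cN^\pm$ counts graphs with the sign $(-1)^{\#\text{components}}$. The term $\cN^\circ_B$ counts the graphs with a long face in every component and at least one circle. Deleting a circle and using \eqref{eq:piece} bounds it by the right side of \eqref{eq:merge}. Bound $|\cN^\pm_{B'}|$ by \eqref{eq:piece}, apply \eqref{eq:merge} to $B\setminus B'$, and sum over $B'$ and $I$. This shows that \eqref{eq:merge} also holds for $\cN_B^*$.

Consider a typical value $S$ of $\cS$. Let $B$ be the set of vertices outside the components that it records, and let $u$ list the other short perimeters. Then
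\[
z_w\,\PP(\cS=S,\cL=w)=\pi_N\,\cN_B^*(u,w)/z_u .
\]
Let $\Delta(S)$ be the oscillation of this quantity as $w$ ranges over the possible values of $\cL'$. Use \eqref{eq:merge} for $\cN^*_B$, count the recorded components by \eqref{eq:piece}, and sum over $B$, the perimeters and $N$. By \eqref{eq:gain},
\[
\sum_S\Delta(S)\le e^{-W/16+o(W)} .
\]
Let $\pi(S)$ be the probability that $\cS=S$ and that there are at most $m_0$ long faces. The number $z_w\pi(S)\PP(\cL'=w\mid S)$ is a weighted average of the numbers $z_{w'}\PP(\cS=S,\cL=w')$. Hence
\[
\big|\PP(\cS=S,\cL=w)-\pi(S)\PP(\cL'=w\mid S)\big|\le\Delta(S)/z_w .
\]
Since $\sum_{w\vdash T}1/z_w=1$, the first assertion follows from this and Lemma \ref{lem:rare}.
\end{proof}

Expectations for $\cL'$ are computed from the coefficients
\[
A_\theta(L)=[z^L]\exp\Big(\theta\sum_{j\ge M}\frac{z^j}j\Big)=\sum_{w\vdash L,\ \min w\ge M}\frac{\theta^{\#w}}{z_w},
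\]
where $\#w$ is the number of parts. Put $H=\sum_{j<M}1/j$.

\begin{lemma}\label{lem:hankel}
For bounded $\theta\in\mathbb C$ and $\sqrt d\le L/M\le d$,
\[
A_\theta(L)=e^{-\theta H}L^{\theta-1}\Big(\frac1{\Gamma(\theta)}+O(M/L)\Big).
\]
The same holds if the sum is restricted to at most $k_0$ parts, or to at most $m_0$ parts.
\end{lemma}

\begin{proof}
The generating function equals $(1-z)^{-\theta}\exp(-\theta\sum_{j<M}z^j/j)$, which is analytic outside $[1,\infty)$. In Cauchy's formula, use the circle $|z|=e^{1/M}$ together with a loop $z=e^{x/L}$ around the cut. Here $x$ goes from $L/M$ to $1$, around the unit circle, and back. The circle contributes $M^{O(1)}e^{-L/M}$, which is within the error term. On the loop, the function is $e^{-\theta H}(-x/L)^{-\theta}(1+O(|x|M/L))$. Hankel's formula for $1/\Gamma$ gives the estimate.

The terms with $l$ parts have total modulus at most $M^{-1}(C\log d)^l/l!$. Their sum over $l>k_0$ is $M^{-1}O(d^{-\infty})$, whereas $|e^{-\theta H}L^{\theta-1}|$ is of order $M^{-1}(L/M)^{\Re\theta-1}$.
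\end{proof}

\subsection{Short faces}

Fix $J\in\{1,2,\dots,\infty\}$, which will be the largest height allowed. With the convention $q^\infty=0$, put
\[
\psi(w)=w\,\frac{1-q^{Jw}}{1-q^w},\qquad
\Lambda_J=\sum_{w<M}\frac{(1-q^{Jw})(1-q^w)}{w},\qquad \Lambda=\Lambda_\infty .
\]
Summing the logarithmic series gives
\begin{equation}\label{eq:Lambda}
\Lambda=H+\log(1-q)+O(d^{-\infty})=\log W+O(1),\qquad \Lambda-\Lambda_J=\log(1+1/J)+O(d^{-\infty}).
\end{equation}
Define
\[
X(t)=\sum_P\prod_{\{f,f'\}\in P}t\,\psi(w_f)\one_{w_f=w_{f'}},
\]
where $P$ ranges over the open families of at most $k_0$ pairs that partition the set of short faces. Note that $X(t)$ is a function of $\cS$.

\begin{proposition}\label{prop:short}
We have $\E X(t)=e^{\theta\Lambda_J-\Lambda}+O(k_0^C/d)$ and $\E(X(t)Y)=O(k_0^C/d)$.
\end{proposition}

\begin{proof}
A face of degree greater than $8W$ has at least $4W$ distinct edges. Given $\iota$, it is short with probability at most $\PP(\mathrm{Bin}(M-1,1-q)\ge4W)\le(e/4)^{4W}$. So in this proof we may include the condition $\deg f\le8W$ in the definition of a short face.

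Consider the tuples of $2a+b$ distinct short faces in which the first $2a$ faces, paired consecutively, form an open family with equal perimeters in each pair. Give each pair the weight $\psi(w_f)$, and let $S_{a,b}$ be the total weight of these tuples. Bonferroni's inequalities give
\begin{equation}\label{eq:bonf}
\Big|X(t)-\sum_{a,b\le k_0}\frac{\theta^a(-1)^b}{a!\,b!}S_{a,b}\Big|\le\sum_{a\le k_0}\frac{|\theta|^a\,S_{a,k_0+1}}{a!\,(k_0+1)!}.
\end{equation}
We claim that for $a\le k_0$ and $b\le k_0+1$,
\begin{equation}\label{eq:moments}
\E S_{a,b}=\Lambda_J^a\Lambda^b+O(\Lambda^{a+b}k_0^C/d).
\end{equation}

Root each face of a tuple at one of its half-edges, and compensate by the factor $1/\deg f$. The half-edges of these faces, which we call \emph{sides}, are now indexed by a face and a position. The \emph{pattern} of the tuple consists of the degrees and of the set of pairs of sides exchanged by $\iota$. Let $e\le32k_0W$ be the number of sides, and $s$ the number of such pairs.

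The tuple uses $e-s$ edges. On their $2e-2s$ half-edges the pattern prescribes $e$ values of $\gamma$, since $\gamma(\iota x)$ must be the side following $x$. These prescriptions form $e-2s$ paths and some cycles. The cycles contain only sides whose partner is a side, so their total length is at most $2s$. A cycle of length $1$ must be placed at a pole, and a cycle of length $2$ cannot occur.

A placement of the half-edges is determined by one point in each path or cycle. There are thus at most $(2d)^{e-2s+\lfloor2s/3\rfloor}(1+p)^{2s}$ placements. Each is realized by $\iota$ with probability $(2d)^{s-e}(1+O(e^2/d))$. The expected number of occurrences of the pattern is therefore at most
\begin{equation}\label{eq:pattern}
2(1+p)^{2s}d^{-\lceil s/3\rceil}.
\end{equation}

Suppose $s=0$. A placement is then a list of $e$ disjoint pairs $(x,\gamma x)$ with $x\ne\gamma x$, so the expected number of occurrences is $1+O(e(e+p)/d)$. The family is automatically open, and the perimeters are independent. For $w<M$, summing over the degree $j$ of one face gives
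\[
\sum_{j=1}^{8W}\frac1j\PP(\ell_1+\dots+\ell_j=w)=\frac1w\PP\big(1\le\mathrm{Bin}(w,1-q)\le8W\big)=\frac{1-q^w}{w}\big(1-O(e^{-W})\big).
\]
Up to this error, a single face contributes $\Lambda$, and a pair contributes $\sum_{w<M}\psi(w)(1-q^w)^2/w^2=\Lambda_J$. This is the main term of \eqref{eq:moments}.

Suppose $s\ge1$. Call a pair or a single face \emph{touched} if it contains one of the $2s$ exchanged sides. There are at most $k_0^{Cs}$ ways to choose these sides and the degrees in the touched pairs and faces. The bound \eqref{eq:pattern} does not depend on the other degrees. Each untouched pair or face therefore contributes a factor at most $\Lambda$, as above.

Let $a'\le2s$ be the number of touched pairs. Their equations are independent by Fact \ref{fact:rank}, so they determine $a'$ of the lengths in terms of the others. They hold with probability at most $(1-q)^{a'}$. On the other hand, $(1-q)\psi(w)\le W+1$ for $w<M$. The patterns with $s\ge1$ thus contribute at most
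\[
\Lambda^{a+b}\sum_{s\ge1}k_0^{Cs}d^{-\lceil s/3\rceil}=O(\Lambda^{a+b}k_0^{3C}/d),
\]
as $\eta$ is small. This proves \eqref{eq:moments}.

Insert \eqref{eq:moments} in \eqref{eq:bonf}. Since $e^{(|\theta|+1)\Lambda}\le k_0^C$ and the tails of the exponential series are $O(d^{-\infty})$, we obtain the first assertion.

For the second, fix $\iota$ and a tuple of nonzero weight. The edges of the tuple contribute $O(k_0W/d)$ to $Y$. The contribution of the other edges is independent of the weight, is centered, and has variance at most $1$. Hence $\E(S_{a,b}Y)=O(k_0W/d)\,\E S_{a,b}$ and $\E(S_{a,b}|Y|)=O(\E S_{a,b})$. We conclude by \eqref{eq:bonf} again.
\end{proof}

\subsection{Many faces}\label{sec:tail}

The preceding estimates apply to surfaces with $O(k_0)$ cylinders. The next bound handles all the others, and is the reason why $t$ can be arbitrarily large.

\begin{proposition}\label{prop:tail}
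For $d$ large enough and all $k\ge k_0$, we have $Z_k\le k^{-k/4}$.
\end{proposition}

\begin{proof}
Put $m=2k$ and $\beta=\eta/100$. We may assume $m\le2d$. In this proof the edge lengths are independent exponential variables of mean $1$. An event is \emph{exceptional} if, for every constant $C$, its probability is at most $d^{-Cm}$ when $d$ is large, uniformly in $m$.

\medskip
\emph{Step 1: relaxing the equations.} For a proper diagram $D$, choose a set $I$ of $k$ edges such that $V_D\oplus\R^I=\R^d$. The map $(\ell,x)\mapsto\ell+x$ has a nonzero integer Jacobian. Averaging over $x\in[0,1]^I$ and using $\rho(w)\le(1+w)e^{-w}$, we get
\[
\int_{V_D^+}\prod_i\rho(w_i)\,d\ell\le e^k\,\E_\ell\Big(\prod_f(1+w_f)^{1/2}\ \one\Big\{\sum_{\{f,f'\}\in P}|w_f-w_{f'}|\le m\Big\}\Big).
\]
The product has $L^2$ norm $d^{O(m)}$, and there are at most $m^k$ pairings. We may therefore discard the exceptional event that some perimeter exceeds $d^3$.

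For $j\in\{1,\dots,d^3\}^m$, let $\mathcal M(j)$ be the number of numberings $f_1,\dots,f_m$ of all the faces such that $w_{f_i}$ lies in the \emph{window} $(j_i-1,j_i]$ for every $i$. We will show that
\begin{equation}\label{eq:window}
\E\mathcal M(j)\le d^{6\beta m}\,m^{m/3}\prod_ij_i^{-1}.
\end{equation}
This suffices. Indeed, each pairing comes from $2^kk!$ numberings, and the corresponding $j$ satisfy $\sum_i|j_{2i-1}-j_{2i}|\le2m$. There are at most $C^m$ such vectors of differences. Since $(j_{2i-1}j_{2i})^{-1/2}\le1/\min(j_{2i-1},j_{2i})$, the sum of $\prod_ij_i^{-1/2}$ over these $j$ is at most $(C\log d)^m$. Hence $Z_k\le d^{7\beta m}k^{-k/3}$, which is at most $k^{-k/4}$ because $k\ge d^{2\eta}$.

As $\mathcal M(j)\le m!$, exceptional events can be ignored in proving \eqref{eq:window}. It is exceptional that some set of at most $m$ edges has total length greater than $m\log^2d$. Otherwise, considering the longest edge of each face and using the arithmetic--geometric mean inequality, we have
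\begin{equation}\label{eq:degrees}
\prod_ij_i\le(1+2\log^2d)^m\prod_i\deg f_i .
\end{equation}

\emph{Step 2: an exploration.} Consider a numbering. By averaging, there is a set $Q$ of $\lceil\beta m\rceil$ indices such that at least $\beta^2d/2$ edges have both half-edges in faces indexed by $Q$. Choose one. Call an index $i\notin Q$ \emph{active} if $f_i$ has an edge that belongs to no $f_{i'}$ with $i'<i$ and $i'\notin Q$. Call the other indices outside $Q$ \emph{passive}. Let $A$ be the set of active indices, put $a=|A|$, and choose a root $x_i\in f_i$ for each $i\in A$.

Any set $A$ and any roots $(x_i)_{i\in A}$ define an exploration of $\iota$. In its \emph{first phase} we take the roots in order. The arc containing the current root is the \emph{current arc}, and we match its last half-edge until its face is completed. After the first phase, we finish by an arbitrary fixed rule.

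If the roots come from a numbering counted by $\mathcal M(j)$, the following event $\mathcal E$ occurs:
\begin{itemize}
\item the face of each $x_i$ is completed while $x_i$ is current, with perimeter in its window;
\item at least $\beta^2d$ half-edges are still free at the end of the first phase;
\item the graph has $m$ faces.
\end{itemize}
The passive faces contain no root, and they are completed during the first phase. By Lemma \ref{lem:rare}, it is exceptional to have more than $m\log\log d$ rare steps. There are only $d^{O(m)}$ choices of $A$ and roots, so exceptional events may be excluded for all choices at once.

\medskip
\emph{Step 3: few passive faces are large.} Fix the roots. Consider the steps of the first phase made while at least $\beta^2d$ half-edges are free and at most $m\log\log d$ rare steps have occurred. Put $u=\lceil\beta m\rceil$. We show that it is exceptional for these steps to complete $u$ faces of degree at least $d^\beta$ that contain no root.

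Such a face never contains the current arc $\alpha_x$. By \eqref{eq:concat}, it is built from single half-edges by concatenations of two arcs $\alpha_y$ and $\alpha_{\varphi(x)}$, and is then closed. Each step makes at most one concatenation of this kind. A binary tree with at least $d^\beta$ leaves has depth at least $\beta\log_2d$. So each of the $u$ faces has a half-edge whose arc took part in at least $\beta\log_2d$ such concatenations. Fix these $u$ half-edges, in one of at most $(2d)^u$ ways, and call an arc \emph{tagged} if it contains one of them.

Call a step a \emph{hit} if $\alpha_y$ is tagged, or $\alpha_{\varphi^2(y)}$ is tagged, or $\varphi^2(y)=y$. Suppose that a step is not a hit and does not complete the current face. Then $\varphi(y)\notin\{x,y\}$, and the next half-edge to be matched is $x'=\varphi(y)$. The arc that now starts at $\gamma(x')$ is the current arc if $\varphi^2(y)=x$. Otherwise it is the untagged arc $\alpha_{\varphi^2(y)}$, which the step has not modified.

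Consequently, each of the concatenations counted above occurs at a hit, just after a hit, or at the first step for some root. The number of hits is at least $(u\beta\log_2d-m)/2\ge cm\log d$.

By Lemma \ref{lem:rare}, only $O(m\log\log d)$ choices of $y$ give a hit at any of the steps considered. The conditional probability of a hit is thus $O(m\log\log d/d)$, and there are at most $d$ steps. The probability of $cm\log d$ hits is at most $(C\log\log d/\log d)^{cm\log d}$. This remains exceptional after multiplication by $(2d)^u$.

Outside an exceptional event, every numbering therefore satisfies
\[
\prod_{i\notin A}\deg f_i\le(2d)^{2\beta m+1}d^{\beta m}\le d^{4\beta m}.
\]
By \eqref{eq:degrees}, it admits at least $d^{-5\beta m}\prod_ij_i$ choices of roots. Each choice of $A$ and roots comes from at most $m^{m-a}$ numberings. Hence
\begin{equation}\label{eq:rooting}
\mathcal M(j)\le d^{5\beta m}\prod_ij_i^{-1}\sum_{A,(x_i)}m^{m-a}\,\one_{\mathcal E}.
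\end{equation}

\emph{Step 4: the probability of $\mathcal E$.} Fix the roots again. At step $s$, reveal the length $\ell_s$ of the new edge before revealing $y$. In the first phase, let $L_s$ be the length already known along the current arc, plus $\ell_s$ if $\varphi(x)\ne x$, and plus $2\ell_s$ if $\varphi(x)=x$. As long as the root does not change, $L_{s+1}\ge L_s+\ell_{s+1}$.

Group the steps into consecutive blocks of size $\lceil\log d\rceil$. A full block has total length at most $1$ with probability at most $1/\lceil\log d\rceil!$. So it is exceptional to have more than $m$ such blocks. An interval of steps of total length at most $1$ has $O(\log d)$ steps outside these blocks. It follows that, outside an exceptional event, for every real $c$,
\begin{equation}\label{eq:visits}
\#\{s:\ L_s+c\text{ lies in the window of the current root}\}=O(m\log d).
\end{equation}

Call a step a \emph{success} if it completes the current face with perimeter in its window. By \eqref{eq:concat}, there are two kinds of success.

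In the first kind, $\varphi(y)=x$. The step is rare and the perimeter is $L_s$. By \eqref{eq:visits}, there are $O(m\log d)$ pairs $(s,y)$ such that choosing $y$ at step $s$ would give such a success.

In the second kind, $\varphi(x)=x$ and $\varphi(y)=y$. The step is not rare, and the perimeter is $L_s$ plus the known length of $\alpha_y$. A hole of size $1$ whose arc is not current was present initially or was created by a rare step, and its arc does not change until the hole is used. So $O(m\log\log d)$ such arcs occur in all. Applying \eqref{eq:visits} to each of them, we find $O(m^2\log^2d)$ pairs $(s,y)$ of the second kind.

Define
\[
\xi_s=\Big(\frac m{\log^2d}\Big)^{\one\{s\text{ is rare}\}}\Big(\frac d{m\log^2d}\Big)^{\one\{s\text{ is a success}\}},
\]
and let $\bar\xi_s$ be its conditional expectation given the past and $\ell_s$. The product $\prod_s\xi_s/\bar\xi_s$ has expectation $1$. On $\mathcal E$, each choice of $y$ in the first phase has probability $O(1/d)$. So on $\mathcal E$, outside the exceptional events,
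\[
\sum_s(\bar\xi_s-1)\le O(\log d)\frac m{\log^2d}+\frac{O(m\log d)}d\cdot\frac d{\log^4d}+\frac{O(m^2\log^2d)}d\cdot\frac d{m\log^2d}=O(m).
\]
On $\mathcal E$ there are exactly $a$ successes, and at least $(2m-p)/3$ rare steps by Lemma \ref{lem:rare}. Since $p=o(m)$, Markov's inequality gives
\[
\PP(\mathcal E)\le d^{o(m)}\,m^{-2m/3}(m/d)^a .
\]
There are $2^m$ sets $A$, and $(2d)^a$ choices of roots for each. Inserting this bound in \eqref{eq:rooting} proves \eqref{eq:window}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the number of cylinders}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\widetilde Z_J(t)$ be the sum over $k$ of the expressions \eqref{eq:Ztilde}, with the weight of each pair replaced by $t\psi(w_f)$. For $J=\infty$ this is $\sum_k\widetilde Z_kt^k$. We modify this sum several times, each time at a cost $O(d^{-\infty})$.

First, by Lemma \ref{lem:corresp} and Proposition \ref{prop:tail}, we may keep only the terms with at most $k_0$ short pairs and at most $k_0$ long pairs.

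Second, we may replace the condition that the diagram is proper by the condition that its short pairs form an open family. Indeed, outside a negligible event the long faces lie in exactly one component, and then openness is equivalent to connectedness of the surface. Moreover, a coloring as in Fact \ref{fact:rank} forces the colors to alternate around each vertex. All $\nu_v$ are then even, so $n\le d/2$. Such a coloring exists with probability at most $2^{d/2}d!/(2d-1)!!$, which is negligible.

Third, for long faces we may replace $\psi(w)=w(1+O(e^{-W}))$ by $w$. The sum now factors as $X(t)\,\Xi(\cL)$. Here $\Xi(\cL)$ is the sum of $\prod tw_f\one_{w_f=w_{f'}}$ over the partitions of the long faces into at most $k_0$ pairs.

Finally, Proposition \ref{prop:long} lets us replace $\cL$ by $\cL'$. We obtain
\begin{equation}\label{eq:factor}
\widetilde Z_J(t)=\E\big(X(t)\,\Xi(\cL')\,\one_{\cS\text{ typical}}\big)+O(d^{-\infty}).
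\end{equation}

Suppose that $\cS$ is typical and $X(t)\ne0$. Then $T$ and the number of short faces are even. For $l\le k_0$, the partitions with $2l$ parts satisfy
\begin{equation}\label{eq:pairs}
\sum_{\substack{w\vdash T,\ \#w=2l\\ \min w\ge M}}\frac{\Xi(w)}{z_w}
=\frac{(2l-1)!!}{(2l)!}\sum_{\substack{w_1+\dots+w_l=T/2\\ w_i\ge M}}\ \prod_i\frac{tw_i}{w_i^2}
=\sum_{\substack{w\vdash T/2,\ \#w=l\\ \min w\ge M}}\frac{\theta^l}{z_w}.
\end{equation}
Thus $\E(\Xi(\cL')\mid\cS)$ is the quotient of $A_\theta(T/2)$ by $\frac12(A_1(T)+A_{-1}(T))$, with the truncations allowed in Lemma \ref{lem:hankel}. By that lemma,
\[
\E(\Xi(\cL')\mid\cS)=2e^{(1-\theta)H}(T/2)^{\theta-1}\Big(\frac1{\Gamma(\theta)}+O(W/d)\Big).
\]
We have $(1-q)T/2=d\,(1+Y+O(k_0W/d))$ and $Y^2\le k_0^2/d$. With \eqref{eq:Lambda}, this gives
\[
\E(\Xi(\cL')\mid\cS)=2d^{\theta-1}e^{(1-\theta)\Lambda}\Big(\frac{1+(\theta-1)Y}{\Gamma(\theta)}+O(k_0W/d)\Big).
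\]
Substitute this in \eqref{eq:factor} and apply Proposition \ref{prop:short}. For the error terms, note that $|e^{(1-\theta)\Lambda}|\le k_0^C$ and $\E|X(t)|\le\E X(|t|)\le k_0^C$. The result is
\begin{equation}\label{eq:final}
\widetilde Z_J(t)=2d^{\theta-1}\left(\frac{(1+1/J)^{-\theta}}{\Gamma(\theta)}+O(k_0^C/d)\right).
\end{equation}

By Lemma \ref{lem:corresp}, $|Z(t)-\widetilde Z_\infty(t)|=O(\eps d^3)\widetilde Z_\infty(|t|)=O(d^{-\infty})$. We may assume $\delta<1$. The exponent $C$ depends only on $R$, so we can choose $\eta$ such that $k_0^C=O(d^\delta)$. Then
\[
Z(t)=2d^{t/2-1}\Big(\frac1{\Gamma(t/2)}+O(d^{-1+\delta})\Big).
\]
Dividing by $Z(1)$ and using Fact \ref{fact:count} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Let $\Delta_k=\PP(K=k)-\PP(K_d^*=k)$. Apply Theorem \ref{thm:main} with $R=\max(3,2C)$ and $\delta/2$ in place of $\delta$. By \eqref{eq:ewens} and Cauchy's inequality,
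\[
|\Delta_k|=O\big(r^{-k}d^{(r-1)/2}d^{-1+\delta/2}\big)\qquad(0<r\le R).
\]
Take $r=1$ for $k\le\log d$ and $r=3$ for larger $k$. Summing gives the bound in total variation.

For $1\le k\le C\log d$, the estimates for Stirling numbers in \cite{Hw} show that $\PP(K_d^*=k)$ is of order $d^{-1/2}(\frac12\log d)^{k-1}/(k-1)!$. The choice $r=2k/\log d$ then gives $|\Delta_k|/\PP(K^*_d=k)=O(d^{-1+\delta/2}\log d)$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:main}, the value of $Z(1)$ and \eqref{eq:vol} give
\[
\mathrm{Vol}=\frac4\pi\prod_{v=1}^n\frac{2^{\nu_v}}{\nu_v}\ \big(1+O(d^{-1+\delta})\big).
\]
This is the leading term predicted in \cite{ADGZZ}. It agrees with the results of \cite{Ag} for principal strata and of \cite{KdV} for zeros of odd order, neither of which was used above.
\end{remark}

\subsection{Proof of Theorem \ref{thm:shape}: the shape of the cylinders}

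\begin{proof}[Proof of Theorem \ref{thm:shape}]
We take $t=1$. By Fact \ref{fact:count} we may work with $\mu/Z(1)$. Under this law, the heights are independent given the diagram and the lengths, and $\PP(h_i>j\mid D,\ell)=e^{-jw_i}$. The diagram and the perimeters can be studied in the discrete model, through the coupling of Lemma \ref{lem:corresp}.

\emph{Areas.} Take $J=\infty$. The derivation of \eqref{eq:factor} is unchanged if we insert a bounded function of $(\cS,\cL)$. By \eqref{eq:pairs}, up to $o(1)$ in total variation, the perimeters of the long cylinders given $\cS$ form a partition $w$ of $L=T/2\sim d/\eps$ with parts at least $M$ and law $2^{-\#w}/(z_wA_{1/2}(L))$. Under this law, a size-biased part equals $j$ with probability
\[
\frac1{2L}\,\frac{A_{1/2}(L-j)}{A_{1/2}(L)}\sim\frac1{2L}\Big(1-\frac jL\Big)^{-1/2},
\]
uniformly for $j/L$ in compact subsets of $(0,1)$, by Lemma \ref{lem:hankel}. The other parts have the same kind of law, with $L-j$ in place of $L$. The size-biased parts divided by $L$ therefore converge to the stick-breaking sequence with $\mathrm{Beta}(1,1/2)$ factors. Its decreasing rearrangement has the Poisson--Dirichlet law of parameter $1/2$.

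We return to the scale of $\mu$. With probability tending to $1$, there are at most $k_0$ cylinders, their perimeters sum to $(1+o(1))d$, and the short ones contribute $O(k_0W)=o(d)$. Also $\E((h_i-1)w_i\mid D,\ell)=\rho(w_i)\le1$. So the areas $h_iw_i$ and the perimeters $w_i$ differ by $o(d)$ in total, in probability. This proves the first item.

\emph{Heights.} The required probability is the expectation of $\prod_i(1-e^{-Jw_i})$. This function is bounded and $J$-Lipschitz in the $\ell^1$ norm. By the coupling, its expectation is $\widetilde Z_J(1)/\widetilde Z_\infty(1)+o(1)$. By \eqref{eq:final}, this tends to $(1+1/J)^{-1/2}$.

\emph{Connectedness.} The union of the horizontal saddle connections is the ribbon graph. To count only connected graphs, replace openness in the definition of $X(t)$ by the stronger requirement that the faces of the family do not include all the faces of any component. The new sum is still a function of $\cS$. In the proof of Proposition \ref{prop:short}, this requirement only removes patterns with $s\ge1$, which belong to the error term. Hence \eqref{eq:final} also holds for the restricted sum, and the third item follows.
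\end{proof}

\begin{thebibliography}{99}

\bibitem{Ag} A.~Aggarwal, \emph{Large genus asymptotics for intersection numbers and principal strata volumes of quadratic differentials}, Invent. Math. 226 (2021).

\bibitem{ADGZZ} A.~Aggarwal, V.~Delecroix, \'E.~Goujard, P.~Zograf and A.~Zorich, \emph{Conjectural large genus asymptotics of Masur--Veech volumes and of area Siegel--Veech constants of strata of quadratic differentials}, Arnold Math. J. 6 (2020).

\bibitem{AEZ} J.~Athreya, A.~Eskin and A.~Zorich, \emph{Right-angled billiards and volumes of moduli spaces of quadratic differentials on $\mathbb{CP}^1$}, Ann. Sci. \'Ec. Norm. Sup\'er. 49 (2016).

\bibitem{BCP} T.~Budzinski, N.~Curien and B.~Petri, \emph{Universality for random surfaces in unconstrained genus}, arXiv:1902.01308.

\bibitem{CP} S.~Chmutov and B.~Pittel, \emph{On a surface formed by randomly gluing together polygonal discs}, arXiv:1503.01816.

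\bibitem{DGZZ} V.~Delecroix, \'E.~Goujard, P.~Zograf and A.~Zorich, \emph{Large genus asymptotic geometry of random square-tiled surfaces and of random multicurves}, Invent. Math. 230 (2022). Numbering as in arXiv:2007.04740.

\bibitem{DL} V.~Delecroix and M.~Liu, \emph{Length partition of random multicurves on large genus hyperbolic surfaces}, preprint (2022).

\bibitem{Du} G.~Dubach, \emph{On the number of cycles in commutators of random permutations}, arXiv:2111.06311.

\bibitem{DGY} E.~Duryev, \'E.~Goujard and I.~Yakovlev, \emph{Volumes of odd strata of quadratic differentials}, arXiv:2502.13121.

\bibitem{EO} A.~Eskin and A.~Okounkov, \emph{Pillowcases and quasimodular forms}, in Algebraic Geometry and Number Theory, Progr. Math. 253 (2006).

\bibitem{FL} S.~Fomin and N.~Lulov, \emph{On the number of rim hook tableaux}, J. Math. Sci. 87 (1997).

\bibitem{Ga} A.~Gamburd, \emph{Poisson--Dirichlet distribution for random Belyi surfaces}, Ann. Probab. 34 (2006).

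\bibitem{Go} \'E.~Goujard, \emph{Volumes of strata of moduli spaces of quadratic differentials: getting explicit values}, Ann. Inst. Fourier 66 (2016).

\bibitem{Hw} H.-K.~Hwang, \emph{Asymptotic expansions for the Stirling numbers of the first kind}, J. Combin. Theory Ser. A 71 (1995).

\bibitem{La} E.~Lanneau, \emph{Connected components of the strata of the moduli spaces of quadratic differentials}, Ann. Sci. \'Ec. Norm. Sup\'er. 41 (2008).

\bibitem{Ya} I.~Yakovlev, \emph{Contribution of $n$-cylinder square-tiled surfaces to Masur--Veech volume of $\mathcal H(2g-2)$}, arXiv:2209.12348.

\bibitem{KdV} \emph{KdV for completed Masur--Veech volumes and the ADGZZ large genus conjecture for REL zero}, arXiv:2612.23334.

\end{thebibliography}

\end{document}
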